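# Log-Optimal Smoothing for Nested Testing on Directed Acyclic Graphs against a Gaussian Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses are logically nested along a directed acyclic graph, a node can be tested by pooling its statistic with those of its descendants. We ask which pooling rule is best for reporting a prespecified set of nodes, when the anticipated $z$-scores are independent normals with given means. Using the most powerful test at every node can inflate the required sample size by a factor of order $\log n$. We construct a weighted Stouffer rule whose weights solve a concave program. On every graph, it is exactly log-optimal among all e-values valid for jointly sub-Gaussian nulls. This holds for the familywise error, false exceedance and false discovery rates. For the first two, the value of the program locates the threshold for high power up to an additive constant on the $z$-scale. That comparison covers all procedures valid for sub-Gaussian nulls and, for independent nulls, all procedures built from tests with convex acceptance regions. Among unrestricted procedures for independent nulls, the rule is optimal up to a constant factor in signal, provided power is required under sub-Gaussian noise. An example shows that some such restriction is necessary.

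## 1 Introduction

Suppose that $n$ hypotheses sit on the nodes of a directed acyclic graph, and that every descendant of a true null is also a true null. Genetic interaction screens are an example: evidence about a triple of genes bears on each pair and each gene inside it. Loper, Lei, Fithian and Tansey (2022) exploit this logic by *smoothing*, which replaces each $p$-value by a combination of the $p$-values at and below its node. They prove that many smoothing rules are valid. They also observe that the best rule depends on the graph and the alternative, and they leave its choice to the user.

For one node and a specified alternative, the Neyman–Pearson lemma makes the choice. For many nodes with overlapping descendants it does not. Reporting a set of nodes requires every explanation that would make the report wrong to be refuted on the same data. Tests that succeed together can therefore be worth more than tests that are individually best.

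We solve this joint problem for a prespecified target set and a specified alternative $N(\mu,I)$. The optimal weights satisfy a centroid equation: *the weights used against a null configuration are the mean scores of its nodes, given that it is the hardest configuration to refute*, truncated at zero. The results hold on every graph.

1. The resulting e-value is exactly log-optimal among all those valid for jointly sub-Gaussian nulls (Theorem 1).
2. For familywise and exceedance control, a single number $\Delta$ plays the role that the standardized effect plays for one test (Theorem 2). As $\alpha\to0$, our rule needs at most $1+o(1)$ times the sample size of any competitor that is valid for sub-Gaussian nulls or is built from convex acceptance regions. Against all procedures valid for independent nulls it loses at most a constant factor, if power is required under sub-Gaussian noise.
3. For false discovery rate control with sub-Gaussian nulls, no target need be given. A randomized rule of the same form matches the average power of any procedure to within $\varepsilon$, at a signal larger by a factor depending only on $\alpha$ and $\varepsilon$ (Theorem 3).

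The key observation is geometric. With linear statistics, the region in which a given null configuration looks most plausible is convex. A normal distribution restricted to a convex region is sub-Gaussian about its own mean. The alternative therefore splits into pieces, each of which is a translate of a null distribution. This splitting bounds the performance of nonlinear competitors as well.

## 2 Background

Meijer and Goeman (2015) and Ramdas et al. (2019) give selection procedures for general graphs. Loper et al. (2022) and Bogomolov and Nandi (2025) establish error control after smoothing. Müller et al. (2023) prove minimax optimality, up to logarithmic factors, for the graphs arising in multivariate isotonic regression. Birnbaum (1954) and Heard and Rubin-Delanchy (2018) study the choice of a single combination test.

Optimal multiple tests against specified alternatives go back to Spjøtvoll (1972). Lehmann, Romano and Shaffer (2005) give maximin results for monotone procedures. Rosset et al. (2022) and Dubey and Huo (2026) compute optimal procedures in exchangeable problems. These works do not treat overlapping descendant sets.

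Refuting every null configuration separately is the intersection–union principle (Berger, 1982). The closest general optimality result we know is that of Goldenshluger, Juditsky and Nemirovski (2015). They test unions of convex hypotheses by assembling pairwise optimal detectors, and lose a factor in sample size that is logarithmic in the number of hypotheses. We optimize the detectors jointly. This removes the logarithm for a simple alternative and the classes of competitors above.

Log-optimal e-values are developed by Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025). The latter identify the optimum for a single univariate sub-Gaussian null, which is the one-node case of Theorem 1. Taking minima of e-values over null configurations is used by Hartog and Lei (2025) and, for general error rates, by Xu et al. (2025). We determine which e-values should enter that minimum.

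Lemma 1 combines a theorem of Caffarelli (2000) with an argument of Maurey (see Eldan and Lehec, 2014), and is not new. Log-concave conditional laws play a similar role in recent work on Talagrand's convexity problem (Hua, Song and Tudose, 2026), whose results we do not use.

## 3 Optimal Smoothing of Nested Test Statistics

### 3.1 Models and error rates

Let $\mathcal C_v$ consist of node $v$ and its descendants. A *null set* is a set $D$ of nodes closed under taking descendants. Put $Z_v=\Phi^{-1}(1-p_v)$, so that large scores are evidence against the null. Write
$$W_D=\{w\in[0,\infty)^n: w_v=0\text{ for }v\notin D\}.$$
The Euclidean projection $\Pi_Dz$ onto $W_D$ keeps the positive parts of the coordinates in $D$ and sets the others to zero.

We use two models for the law of $Z$ when the null set is $D$.

* **Independent nulls, $\mathcal I_D$.** The $p$-values in $D$ are super-uniform, mutually independent and independent of the others. This is the main model of Loper et al.
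* **Sub-Gaussian nulls, $\mathcal Q_D$.** For every $w\in W_D$, $\ \mathbb E\exp\langle w,Z\rangle\le\exp(\|w\|^2/2)$.

Neither model restricts the law of the nonnull scores. We have $\mathcal I_D\subset\mathcal Q_D$. The larger model also allows nulls that are negatively associated, or conditionally super-uniform in some order.

Power is evaluated at $P_\mu=N(\mu,I)$, where $\mu\ge0$ is specified in advance. Validity never depends on $\mu$ being correct. Multiplying $\mu$ by $t$ corresponds to multiplying the sample size by $t^2$.

A *target* is a nonempty set $T$ closed under taking ancestors. Reporting $T$ when the null set is $D$ incurs a loss $L(D)$. The familywise error, false exceedance and false discovery rates correspond respectively to
$$L(D)=1\{D\cap T\ne\emptyset\},\qquad 1\{|D\cap T|>\gamma|T|\},\qquad |D\cap T|/|T|.$$
We allow any $L$ with values in $[0,1]$ for which $\mathcal D=\{D:L(D)>0\}$ is nonempty.

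Call a statistic $e(Z)\ge0$ an *e-value for $L$* if
$$L(D)\,\mathbb E_Q\,e(Z)\le1\qquad(D\in\mathcal D,\ Q\in\mathcal Q_D).$$
Reporting $T$ when $e\ge1/\alpha$, and nothing otherwise, controls the error rate at level $\alpha$. Conversely, any procedure $\hat{\mathcal S}$ with error rate at most $\alpha$ for sub-Gaussian nulls gives the e-value $1\{\hat{\mathcal S}=T\}/\alpha$. For familywise error, $1\{\hat{\mathcal S}\supseteq T\}/\alpha$ is also one. Randomized procedures are included by conditioning on $Z$.

### 3.2 The optimal weights

Given weights $w_D\in W_D$ for each $D\in\mathcal D$, define
$$\ell_D(z)=\langle w_D,z\rangle-\tfrac12\|w_D\|^2-\log L(D),\qquad f_w(z)=\min_{D\in\mathcal D}\ell_D(z).$$
We choose the weights by the concave program
$$g(\mu)=\max_w\ \mathbb E_\mu f_w(Z).\tag{1}$$

**Theorem 1 (exact optimality).** *For every graph, loss $L$ and mean $\mu$, the maximum in (1) is attained. All maximizers give the same function $f=f_w$. Let $e^*=\exp f$.*

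*(a) The statistic $e^*$ is an e-value for $L$.*

*(b) Every e-value $e$ for $L$ satisfies $\mathbb E_\mu(e/e^*)\le1$. Consequently $\mathbb E_\mu\log e\le g(\mu)$, with equality only if $e=e^*$ almost surely.*

*(c) There are a maximizer $w$ and a random $J\in\mathcal D$, with $\ell_J(Z)=f(Z)$ almost surely, such that*
$$w_D=\Pi_D\,\mathbb E_\mu(Z\mid J=D)\quad\text{whenever }\mathrm{pr}(J=D)>0.$$

Proofs are in the appendix. Part (b) places no linearity, monotonicity or locality condition on $e$, so it includes statistics that use ancestors.

It also compares decisions on the same data. Take any level-$\alpha$ procedure for sub-Gaussian nulls. By (b) and Markov's inequality, the $P_\mu$-probability that it reports $T$ while $e^*<\delta/\alpha$ is at most $\delta$.

## 4 Testing with Optimally Smoothed Statistics

### 4.1 The effective signal

Suppose that $L$ takes values in $\{0,1\}$, and define
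$$\Delta=\Delta(\mu)=\{2g(\mu)\}^{1/2}.$$
Lemma 3 shows that
$$\Delta^2=\min_{J'}\ \mathbb E_\mu\big\|\Pi_{J'}\mathbb E_\mu(Z\mid J')\big\|^2,\tag{2}$$
where $J'$ ranges over all data-dependent, possibly randomized, choices from $\mathcal D$. Thus $\Delta$ is the signal that remains when a critic picks the null explanation after seeing the data.

Fix $\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. With optimal weights, set
$$\tilde p_D=1-\Phi\big(\langle w_D,Z\rangle/\|w_D\|\big),$$
and $\tilde p_D=1$ if $w_D=0$. The *smoothed test* reports $T$ when $\tilde p_D\le\alpha$ for all $D\in\mathcal D$. It has level $\alpha$ for independent nulls. Because the weights are nonnegative, its power at any mean above $\mu$ is at least its power at $\mu$.

We compare it with three kinds of test $\varphi:\mathbb R^n\to[0,1]$, each with a power $\beta$.

* **(A)** The test has level $\alpha$ on every $\mathcal Q_D$, $D\in\mathcal D$. Here $\beta=\mathbb E_\mu\varphi$.
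* **(B)** For every $D\in\mathcal D$, the test vanishes on a convex Borel set $K_D$ that has probability at least $1-\alpha$ throughout $\mathcal I_D$. Here $\beta=\mathbb E_\mu\varphi$.
* **(C)** The test has level $\alpha$ on every $\mathcal I_D$, $D\in\mathcal D$, and is otherwise arbitrary. Here $\beta$ is the infimum of $\mathbb E\varphi(\mu+\zeta)$ over noise vectors satisfying
$$\mathbb E\exp\langle w,\zeta\rangle\le\exp\|w\|^2\qquad(w\in\mathbb R^n).\tag{3}$$

**Theorem 2 (power threshold).** *Let $L$ be $\{0,1\}$-valued, $\alpha<1/2$ and $x>0$.*

*(a) If $\Delta\ge z_\alpha+x$, the smoothed test has power at least $1-4/x^2$ under $P_\mu$.*

*(b) In each of (A), (B) and (C), $\beta\le2\alpha+\Delta$. If $\Delta\le z_\alpha-x$, then $\beta\le8/x^2$.*

The smoothed test is of kind (B). Replacing its critical value $z_\alpha$ by $\{2\log(1/\alpha)\}^{1/2}$ makes it of kind (A), and part (a) holds with the same replacement.

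**Corollary 1 (sample size).** *In the setting of Theorem 2, suppose that a test of kind (A), (B) or (C) has $\beta>2\alpha$ at $\mu$. Let $\delta\in(0,1)$.*

*(a) The smoothed test designed for $t\mu$ has power at least $1-\delta$ under $P_{t\mu}$, where*
$$t=\frac{z_\alpha+2\delta^{-1/2}}{\max\{\beta-2\alpha,\ z_\alpha-(8/\beta)^{1/2}\}}.$$
*For fixed $\beta$ and $\delta$, $t\to1$ as $\alpha\to0$.*

*(b) There are $s$ and $C$, depending only on $\alpha,\beta,\delta$, such that the smoothed test designed for $s\mu$ has power at least $1-\delta$ at $Z=C\mu+\zeta$, for every noise vector satisfying (3).*

None of these constants depends on the graph, the target or $\mu$.

### 4.2 Familywise error rate control

Call $v\in T$ *lowest* if it has no proper descendant in $T$. Every null set meeting $T$ contains $\mathcal C_v$ for some lowest $v$, and can reuse its weights. Program (1) therefore needs only one weight vector $w_v$ per lowest node. The result is a descendant smoothing in the sense of Loper et al.

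Give every other node of $T$ the smoothed $p$-value of one of its lowest descendants. Test the nodes of $T$ in topological order at level $\alpha$, stopping at the first failure. An error requires rejecting the first true null, so this controls familywise error for independent nulls. The procedure obeys the graph, and it rejects all of $T$ exactly when the smoothed test does.

Theorem 2 applies with $\varphi=1\{\hat{\mathcal S}\supseteq T\}$. Kind (B) includes the Meijer–Goeman procedure, as used by Loper et al., after Fisher, Stouffer or Tippett smoothing. It also includes every closed testing procedure whose local tests have convex acceptance regions.

The weights can be found by simulation. Start from zero and repeat the following steps.

1. Draw $Z\sim P_\mu$ and find a lowest node $v$ minimizing $\langle w_v,Z\rangle-\|w_v\|^2/2$.
2. Replace $w_v$ by the projection of $w_v+h(Z-w_v)$ onto $\{w\in W_{\mathcal C_v}:\|w\|\le2\|\mu\|\}$.

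**Proposition 1 (computation).** *With $N$ lowest nodes and a suitable constant step $h$, the average $\bar w$ of $K$ iterates has expected optimality gap at most $2\|\mu\|\{N(n+9\|\mu\|^2)/K\}^{1/2}$ in (1). Any weights $w'$ with gap $\varepsilon$ satisfy $P_\mu(f_{w'}\le f-1)\le3\varepsilon$.*

### 4.3 False exceedance rate control

For exceedance control, $\mathcal D=\{D:|D\cap T|>\gamma|T|\}$, and Theorems 1 and 2 apply directly. This family can be exponentially large, and we do not claim an efficient algorithm for it.

The bounds also cover procedures that recover $T$ only approximately. Suppose that $\hat{\mathcal S}$ controls exceedance at $(\gamma,\alpha)$. If $|\hat{\mathcal S}\triangle T|\le\varepsilon|T|$ and $|D\cap T|>(\gamma+2\varepsilon)|T|$, then $|\hat{\mathcal S}\cap D|>\gamma|\hat{\mathcal S}|$. Hence the indicator of approximate recovery is a level-$\alpha$ test for the family with tolerance $\gamma+2\varepsilon$.

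### 4.4 False discovery rate control

Theorem 1 covers a fixed target. The next result concerns the expected number of true discoveries.

**Theorem 3 (average power).** *For $\alpha,\varepsilon\in(0,1)$ there is a constant $C(\alpha,\varepsilon)$ with the following property on every graph. Let $\mu\ge0$ vanish outside a nonempty set $S$ closed under taking ancestors. Let $\hat{\mathcal S}$ have false discovery rate at most $\alpha$ for sub-Gaussian nulls.*

*Then there are a family $\mathcal D$ and a random set $T$, independent of the data, as follows. Compute $e^*$ for the loss $1\{D\in\mathcal D\}$ and the mean $C\mu$, with $e^*=\infty$ if $\mathcal D$ is empty. Let $\hat{\mathcal S}^*=T$ if $e^*\ge1/\alpha$, and $\hat{\mathcal S}^*=\emptyset$ otherwise. This procedure has false discovery rate at most $\alpha$ for sub-Gaussian nulls, obeys the graph if $\hat{\mathcal S}$ does, and satisfies*
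$$\mathbb E_{C\mu}|\hat{\mathcal S}^*\cap S|\ \ge\ \mathbb E_\mu|\hat{\mathcal S}\cap S|-\varepsilon|S|.$$

This is a structural result, since $\mathcal D$ and the law of $T$ are built from the competitor. It shows that, at a specified alternative, the data need enter only through one minimum of Stouffer statistics.

## 5 Results for Particular Graphs

All examples use familywise error.

### 5.1 Forests

In a forest, the sets $\mathcal C_v$ of the lowest nodes are disjoint. Project each $w_v$ onto the line spanned by $\mu_{\mathcal C_v}$. Given the statistics $\langle\mu_{\mathcal C_v},Z\rangle$, the discarded linear forms have mean zero. By Jensen's inequality, the projection does not decrease (1). The nodewise Neyman–Pearson directions are therefore optimal.

### 5.2 Partial conjunctions

Take $m$ leaves of mean $a$, and one root of mean zero above each $k$-subset of leaves. Let $T$ be the set of roots. By Lemma 3(d), concavity and symmetry, some maximizer puts a common weight on all leaves below each root. Optimizing that weight gives
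$$\Delta=\sqrt k\,(a-c_{k,m})_+,\tag{4}$$
where $c_{k,m}$ is the expected average of the $k$ largest of $m$ standard normals.

When $\Delta>0$, $e^*$ is an increasing function of the sum of the $k$ smallest leaf scores. This is the Stouffer partial conjunction statistic of Benjamini and Heller (2008), which thus yields the exactly log-optimal e-value.

### 5.3 Nodewise optimal tests can lose a logarithm

Take $k=m-1$ above, so that $n=2m$. Give the leaves mean $t/\sqrt m$ and the roots mean $t$. Ignoring the root scores, (4) gives
$$\Delta\ge t(1-1/m)^{1/2}-\{2\log m/(m-1)\}^{1/2}.$$
A bounded $t$ therefore gives any prescribed power below one.

The Neyman–Pearson statistic at root $v$ is proportional to $Z_v+m^{-1/2}\sum_iZ_i$, summed over the leaves below $v$. At the root with the smallest own score, it is at most $2t-(2\log m)^{1/2}+O_p(1)$. For all these tests to reject with probability bounded away from zero, we need $t^2\ge\{1/2-o(1)\}\log n$.

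### 5.4 Some restriction on competitors is necessary

Return to Section 5.2 with $k=m/2$. Since $c_{k,m}\to(2/\pi)^{1/2}$, we have $\Delta=0$ for fixed $a<(2/\pi)^{1/2}$ and large $m$.

Now report $T$ when all leaf scores exceed $-u$, where $\Phi(u)^{m/2}=\alpha$. This has level $\alpha$ for independent nulls. Its probability of failure under $P_\mu$ is at most
$$m\Phi(-u-a)\le2\log(1/\alpha)\exp(-au),$$
which tends to zero for every fixed $a>0$.

So no constant-factor theorem holds against all tests for independent nulls at the exactly normal alternative. This test treats the absence of $p$-values near one as evidence, and depends on the exact shape of the far lower tail.

## 6 Discussion

### 6.1 Known correlation

Parts (a) and (b) of Theorem 1 extend to $N(\mu,R)$ with $R$ known and positive definite. Replace $\|w\|^2$ by $w^\top Rw$ in both $\mathcal Q_D$ and (1). After whitening, the sets $W_D$ become other closed convex cones, which is all that Proposition 2 requires. The proof of Lemma 2 is unchanged.

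### 6.2 Open questions

Our results concern a specified alternative, and do not address adaptation to an unknown $\mu$. Under familywise control, we optimize the discovery of a whole target rather than the expected number of rejections. We also do not know the largest gain available to tests like that of Section 5.4.

## A A General Decomposition of the Alternative

### A.1 Log-concave reweighting of a normal law

We use Caffarelli's contraction theorem: a probability measure with a positive log-concave density relative to $N(\mu,I)$ is the image of $N(0,I)$ under a 1-Lipschitz map. Throughout, $\xi\sim N(0,I)$.

**Lemma 1.** *Such a measure, with mean $m$, is the law of $(G+G')/2$ for some pair $G,G'$ that are each marginally $N(m,I)$.*

*Proof.* Let $H$ be the 1-Lipschitz map, and put $H_t(x)=\mathbb EH(x+\sqrt{1-t}\,\xi)$. Let $B,B'$ be independent standard Brownian motions in $\mathbb R^n$. Itô's formula gives
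$$H(B_1)=m+\int_0^1\Gamma_t\,dB_t,$$
where $\Gamma_t$ is the Jacobian of $H_t$ at $B_t$ and has operator norm at most one. Define
$$G,G'=H(B_1)\pm\int_0^1(I-\Gamma_t\Gamma_t^\top)^{1/2}\,dB'_t.$$
Each is the endpoint of a continuous martingale started at $m$ with quadratic variation $tI$. By Lévy's characterization, each is $N(m,I)$. ∎

### A.2 The decomposition

**Proposition 2.** *Let $Z\sim P_\mu$. There are a maximizer $w$ of (1) and a random $J\in\mathcal D$ with $\ell_J(Z)=f_w(Z)$ almost surely, such that the following hold whenever $\mathrm{pr}(J=D)>0$. Write $P_D$ for the law of $Z$ given $J=D$, and $m_D$ for its mean.*

*(i) $w_D=\Pi_Dm_D$.*

*(ii) $P_D$ is the law of the average of two vectors that are each marginally $N(m_D,I)$.*

*Proof.* Distinct null sets may have identical weights, so ties can have positive probability. We handle them by regularization. For $\tau\in(0,1]$, put
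$$f_{w,\tau}=-\tau\log\sum_D\exp(-\ell_D/\tau),\qquad\text{so that}\quad f_w-\tau\log|\mathcal D|\le f_{w,\tau}\le f_w.$$
The function $w\mapsto\mathbb E_\mu f_{w,\tau}$ is continuous. It is at least $-\log|\mathcal D|$ at zero, and for each $D$ it is at most $\langle w_D,\mu\rangle-\|w_D\|^2/2-\log L(D)$. It therefore has a maximizer $w^\tau$, bounded uniformly in $\tau$.

At that maximizer, let
$$\pi_D^\tau(z)=\frac{\exp\{-\ell_D(z)/\tau\}}{\sum_{D'}\exp\{-\ell_{D'}(z)/\tau\}}.$$
This function is positive and log-concave in $z$. Let $P_D^\tau$ be the probability measure proportional to $\pi_D^\tau P_\mu$, and let $m_D^\tau$ be its mean. Lemma 1 gives (ii) for $P_D^\tau$.

The gradient of the regularized objective in $w_D$ is $\mathbb E_\mu\{\pi_D^\tau(Z)(Z-w_D^\tau)\}$. Optimality over $W_D$ gives
$$\langle m_D^\tau-w_D^\tau,\ u-w_D^\tau\rangle\le0\qquad(u\in W_D).$$
This says that $w_D^\tau=\Pi_Dm_D^\tau$.

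Choose $\tau\to0$ along a sequence on which $w^\tau\to w$ and each $\pi_D^\tau$ converges weakly in $L^2(P_\mu)$ to some $\pi_D$. Then $w$ maximizes (1), $\pi_D\ge0$ and $\sum_D\pi_D=1$. Where the limiting functions satisfy $\ell_D>f_w$, we have $\pi_D^\tau\to0$ pointwise, so $\pi_D=0$ almost everywhere on that set. Draw $J$ with conditional probabilities $\pi_D(Z)$.

If $\mathrm{pr}(J=D)>0$, then $P_D^\tau\to P_D$ weakly and $m_D^\tau\to m_D$. Continuity of $\Pi_D$ gives (i). The pairs supplied by Lemma 1 are tight, and any limit point gives (ii). ∎

By (ii) and Jensen's inequality,
$$\int\exp\langle u,z\rangle\,dP_D\le\exp\{\langle u,m_D\rangle+\|u\|^2/2\}\qquad(u\in\mathbb R^n).\tag{5}$$

### A.3 Completing a measure to a null distribution

**Lemma 2.** *Let $\nu$ be a measure whose Laplace transform $\Lambda(u)=\int\exp\langle u,z\rangle\,d\nu$ is finite on $\mathbb R^n$ and at most $\exp(\|u\|^2/2)$ on $W_D$. For every $\varepsilon\in(0,1)$, some $Q\in\mathcal Q_D$ satisfies $Q\ge(1-\varepsilon)\nu$.*

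*Proof.* Put $r=1-(1-\varepsilon)\Lambda(0)\in[\varepsilon,1]$ and $a=\log(1/\varepsilon)$. Let $Q$ be $(1-\varepsilon)\nu$ plus an atom of mass $r$ at $(-b,\dots,-b)$, where $b\ge a$. For $u\in W_D$, write $y=\sum_vu_v$. The Laplace transform of $Q$ at $u$ is
$$(1-\varepsilon)\Lambda(u)+r\exp(-by).$$

If $by\ge a$, this is at most $(1-\varepsilon)\exp(\|u\|^2/2)+\varepsilon$, as required.

Otherwise $y\le1$, and smoothness gives $\Lambda(u)\le\Lambda(0)+cy$ for a constant $c\ge0$ not depending on $b$. Convexity gives $\exp(-by)\le1-(1-\varepsilon)by/a$. The transform is then at most $1+y\{c-\varepsilon(1-\varepsilon)b/a\}$, which is at most one for large $b$. ∎

### A.4 Proof of Theorem 1

For any feasible weights, $L(D)\exp f_w(Z)\le\exp\{\langle w_D,Z\rangle-\|w_D\|^2/2\}$. Hence $\exp f_w$ is an e-value for $L$. This proves (a), and Proposition 2 proves existence and (c).

Take $w$ and $J$ from Proposition 2. For $D$ with $\mathrm{pr}(J=D)>0$, define
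$$d\nu_D=\exp\{-\langle w_D,z\rangle+\|w_D\|^2/2\}\,dP_D.$$
By (5), its Laplace transform is finite everywhere. At $u\in W_D$, its logarithm is at most
$$\tfrac12\|w_D\|^2+\langle u-w_D,m_D\rangle+\tfrac12\|u-w_D\|^2=\tfrac12\|u\|^2+\langle u-w_D,\ m_D-w_D\rangle.$$
The last inner product is nonpositive, because $w_D=\Pi_Dm_D$.

Let $e$ be an e-value for $L$. Lemma 2, with $\varepsilon\to0$, gives $L(D)\int e\,d\nu_D\le1$. Since $f_w=\ell_D$ almost surely under $P_D$,
$$\mathbb E_\mu(e/e^*)=\sum_D\mathrm{pr}(J=D)\,L(D)\int e\,d\nu_D\le1.$$
The inequality $\log y\le y-1$, strict unless $y=1$, gives the rest of (b).

Finally, any other maximizer $w'$ attains equality in (b). So $f_{w'}=f_w$ almost everywhere, and by continuity everywhere. ∎

## B Other Technical Details

### B.1 Properties of the effective signal

In Sections B.1–B.3, $L$ is $\{0,1\}$-valued. Take $w,J$ from Proposition 2 and put $M=\|w_J\|$.

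**Lemma 3.**

*(a) $\mathbb EM^2=\Delta^2$, and (2) holds.*

*(b) For $y>0$, both $\mathrm{pr}(M\ge\Delta+y)$ and $P_\mu\{f\ge(\Delta+y)^2/2\}$ are at most $y^{-2}$. If $z\ge0$, $x>0$ and $\Delta\ge z+x$, then $P_\mu(f<z^2/2)\le4/x^2$.*

*(c) $\Delta(t\mu)\ge t\Delta(\mu)$ for $t\ge1$.*

*(d) Some maximizer puts no weight on nodes with $\mu_v=0$.*

*Proof.* (a) Projection onto a cone satisfies $\langle w_D,m_D\rangle=\|w_D\|^2$. Hence $\mathbb E(f\mid J)=M^2/2$, and $\mathbb EM^2=\Delta^2$. For any other $J'$,
$$g(\mu)\le\mathbb E\,\ell_{J'}(Z)\le\tfrac12\mathbb E\|\Pi_{J'}\mathbb E(Z\mid J')\|^2,$$
by maximizing over the weights conditionally on $J'$. Equality holds for $J$.

(b) Almost surely $\nabla f(Z)=w_J$. The Gaussian Poincaré inequality gives
$$\mathrm{var}(M^2/2)\le\mathrm{var}(f)\le\mathbb EM^2=\Delta^2.$$
Both variables have mean $\Delta^2/2$. Apply Chebyshev's inequality, using $(\Delta+y)^2/2-\Delta^2/2>\Delta y$ and $(\Delta^2-z^2)/2\ge\Delta x/2$.

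(c) We have $f_{tw}(t\mu+\xi)=t^2f_w(\mu+\xi/t)$. In law, $\xi$ is $\xi/t$ plus independent centred noise. Since $f_w$ is concave, $\mathbb Ef_w(\mu+\xi/t)\ge\mathbb Ef_w(\mu+\xi)$.

(d) Condition on the scores with $\mu_v>0$. By Jensen's inequality, deleting the other coordinates from the linear forms does not decrease the objective. Deleting them from the penalties does not decrease it either. ∎

### B.2 Proof of Theorem 2

Suppose that $f(Z)\ge z^2/2$ with $z>0$. Then every $w_D$ is nonzero, and
$$\langle w_D,Z\rangle\ge(z^2+\|w_D\|^2)/2\ge z\|w_D\|.\tag{6}$$
Part (a) follows from Lemma 3(b) with $z=z_\alpha$. For part (b), put $y=x/2$.

**Kind (A).** If $\beta>\alpha$, then
$$e=\frac\beta\alpha\,\varphi+\frac{1-\beta}{1-\alpha}(1-\varphi)$$
is an e-value for $L$. By concavity of the logarithm, $\mathbb E_\mu\log e$ is at least the Kullback–Leibler divergence of Bernoulli$(\beta)$ from Bernoulli$(\alpha)$. Theorem 1 and Pinsker's inequality give $2(\beta-\alpha)^2\le\Delta^2/2$. Thus
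$$\beta\le\alpha+\Delta/2,\tag{7}$$
and this argument holds for every $\alpha\in(0,1)$.

Now suppose that $\Delta\le z_\alpha-2y$, and put $c=(\Delta+y)^2/2$. Theorem 1 applied to $\varphi/\alpha$ gives
$$\beta\le P_\mu(f\ge c)+\alpha\exp c.$$
The first term is at most $y^{-2}$. Since $\alpha\le\exp(-z_\alpha^2/2)$ and $z_\alpha\ge2y$, the second is at most $\exp(-z_\alpha y+y^2/2)\le\exp(-3y^2/2)\le y^{-2}$. Hence $\beta\le8/x^2$.

**Kind (B).** The vector $m_D-w_D$ is nonpositive on $D$, so $N(m_D-w_D,I)\in\mathcal I_D$. By the Neyman–Pearson lemma, any test $\psi$ of level $\alpha$ on $\mathcal I_D$ satisfies
$$\mathbb E\,\psi(m_D+\xi)\le\Phi(\|w_D\|-z_\alpha).\tag{8}$$
If the average of two points lies outside the convex set $K_D$, then one of them does. Proposition 2(ii) and (8) give $P_D(K_D^c)\le2\Phi(\|w_D\|-z_\alpha)$. Averaging over $J$,
$$\beta\le\mathbb E\min\{1,\ 2\Phi(M-z_\alpha)\}.\tag{9}$$

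**Kind (C).** Take $\zeta=m_J-\mu+\xi$, with $\xi$ independent of $J$. Since $m_J=\mathbb E(Z\mid J)$, Jensen's inequality shows that $\zeta$ satisfies (3). Applying (8) to $\varphi$ gives $\beta\le\mathbb E\Phi(M-z_\alpha)$. So (9) holds here too.

Finally, (9) and $\Phi'\le1/2$ imply $\beta\le2\alpha+\mathbb EM\le2\alpha+\Delta$. If $\Delta\le z_\alpha-2y$, then (9) and Lemma 3(b) imply $\beta\le y^{-2}+2\Phi(-y)\le8/x^2$. ∎

### B.3 Proof of Corollary 1

Theorem 2(b) gives $\Delta(\mu)\ge\max\{\beta-2\alpha,\ z_\alpha-(8/\beta)^{1/2}\}$. The stated $t$ is at least one, so $\Delta(t\mu)\ge z_\alpha+2\delta^{-1/2}$ by Lemma 3(c). Theorem 2(a) proves (a).

For (b), we use the comparison inequality that follows from the majorizing measure theorem of Talagrand (1987). There is a universal $C_0$ such that, for every finite $U\subset\mathbb R^n$ and every $\zeta$ satisfying (3),
$$\mathbb E\max_{u\in U}\langle u,\zeta\rangle\le C_0\,\mathbb E\max_{u\in U}\langle u,\xi\rangle.$$

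Put $s=5/(\beta-2\alpha)$, so that $\Delta(s\mu)\ge5$, and take optimal weights for $s\mu$. Apply Lemma 3(b) and (6) with $z=1$ and $x=4$. They show that the polyhedron
$$K=\{y:\langle w_D,s\mu+y\rangle\ge\|w_D\|\text{ for all }D\in\mathcal D\}$$
has standard normal measure at least $3/4$. So does each of its defining half-spaces, which can therefore be written $\{\langle u_D,y\rangle\le1\}$ with $\|u_D\|\le3/2$.

Let $q(y)=\max\{0,\max_D\langle u_D,y\rangle\}$. The variable $q(\xi)$ has median at most one and, by the Poincaré inequality, standard deviation at most $3/2$. Thus $\mathbb Eq(\xi)\le5/2$ and $\mathbb Eq(\zeta)\le5C_0/2$.

Take $r=\max\{z_\alpha,5C_0/(2\delta)\}$. By Markov's inequality, $\zeta/r\in K$ with probability at least $1-\delta$. On that event, $\langle w_D,rs\mu+\zeta\rangle\ge z_\alpha\|w_D\|$ for every $D$. So $C=rs$ suffices. ∎

### B.4 Proof of Proposition 1

The objective is zero at $w=0$, and is at most $\langle w_v,\mu\rangle-\|w_v\|^2/2$ for each $v$. Every maximizer therefore has $\|w_v\|\le2\|\mu\|$, and lies within $\rho=2\|\mu\|\sqrt N$ of the starting point.

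The algorithm is projected stochastic supergradient ascent. Its supergradients have second moment at most $\sigma^2=n+9\|\mu\|^2$. For a concave objective, the standard bound on the expected gap of the averaged iterate is $\rho^2/(2hK)+h\sigma^2/2$ (Nemirovski et al., 2009). Take $h=\rho/(\sigma\sqrt K)$.

For the last claim, let $d=f_{w'}-f$. Theorem 1 gives $\mathbb E_\mu(\exp d-1-d)\le\varepsilon$. The integrand is nonnegative, and exceeds $1/3$ when $d\le-1$. ∎

### B.5 Proof of Theorem 3

**Choice of the family.** Put $\eta=\varepsilon/4$ and $s=|S|$. For a set $R$ with $|R|\ge\eta s$, define a vector $a(R)$ by
$$a_v=1\{v\in R\}/|R|\quad(v\in S),\qquad a_*=|R\setminus S|/|R|.$$
For smaller $R$, put $a(R)=0$. For a null set $D\supseteq S^c$, write $a[D]=a_*+\sum_{v\in D\cap S}a_v$. When $|R|\ge\eta s$, this is the false discovery proportion of $R$ under $D$.

Let $\bar a=\mathbb E_\mu a(\hat{\mathcal S})$, and let $\mathcal D$ consist of the null sets $D\supseteq S^c$ with $\bar a[D]>\alpha(1+2\eta)$.

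**The family can be refuted.** Assume that $\mathcal D$ is nonempty. Draw independent standard normal vectors $\xi_1,\dots,\xi_k$, with average $\bar\xi$, and set
$$Z^{(i)}=Z/\sqrt k+\xi_i-\bar\xi.$$
If $Z\sim P_{\sqrt k\mu}$, these are independent with law $P_\mu$. If the law of $Z$ is in $\mathcal Q_D$, so is that of each $Z^{(i)}$.

Run $\hat{\mathcal S}$ on each copy, and let $\hat a$ be the average of the resulting vectors. Consider the test that rejects when $\|\hat a-\bar a\|_1\le\alpha\eta$.

Under $\mathcal Q_D$ with $D\in\mathcal D$, we have $\mathbb E\,\hat a[D]\le\alpha$, while rejection requires $\hat a[D]>\alpha(1+\eta)$. The level is therefore at most $1/(1+\eta)\le1-\eta/2$.

Under $P_{\sqrt k\mu}$, use $\sum_{v\in S}a_v^2\le1/(\eta s)$, $a_*\le1$ and the Cauchy–Schwarz inequality to get
$$\mathbb E\|\hat a-\bar a\|_1\le(1+\eta^{-1/2})/\sqrt k.$$
For some $k$ depending only on $\alpha$ and $\eta$, the power is thus at least $1-\eta/4$. By (7), $\Delta(\sqrt k\mu)\ge\eta/2$.

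Set $C=(2\sqrt k/\eta)\big[\{2\log(1/\alpha)\}^{1/2}+2\eta^{-1/2}\big]$. By Lemma 3(b) and (c), the e-value designed for $C\mu$ satisfies
$$P_{C\mu}(e^*\ge1/\alpha)\ge1-\eta.$$
This also holds when $\mathcal D$ is empty.

**The procedure.** Independently of the data, draw $R$ from the law of $\hat{\mathcal S}$ under $P_\mu$. If $|R|\ge\eta s$, let $T=R$ with probability $1/(1+2\eta)$. In all other cases, let $T=\emptyset$. This set obeys the graph whenever $\hat{\mathcal S}$ does.

Let $D_0$ be the true null set, and put $D=D_0\cup S^c$. If $D\notin\mathcal D$, the false discovery rate is at most $\bar a[D]/(1+2\eta)\le\alpha$.

If $D\in\mathcal D$, Lemma 3(d) lets us take $w_D$ supported on $D\cap S\subseteq D_0$. Then $\mathbb E_Qe^*\le1$ for every $Q\in\mathcal Q_{D_0}$. The probability of any rejection is at most $\alpha$.

Finally,
$$\mathbb E_{C\mu}|\hat{\mathcal S}^*\cap S|\ge\frac{1-\eta}{1+2\eta}\big(\mathbb E_\mu|\hat{\mathcal S}\cap S|-\eta s\big)\ge\mathbb E_\mu|\hat{\mathcal S}\cap S|-4\eta s.\qquad∎$$
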